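\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\AC}{\mathsf{AC}}

\title{Certainty Equivalence for Serial Brownian Inventory Systems with Setup Costs and Instantaneous Upstream Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $N$-stage serial inventory system with Brownian demand, backlogging and a setup cost at every stage. Transfers into stages $2,\dots,N$ are instantaneous. Suppose that the internal setup costs are constant and that the outside supplier charges an arbitrary subadditive function of the order quantity. We prove that the control problem is then equivalent to a deterministic lot-sizing problem with a modified holding cost. The equivalence holds from every initial state for the average cost, and above an explicit initial level for the discounted cost. When all setup costs are constant, we obtain an average-optimal policy for two stages. For any number of stages, with linear holding and backorder costs, we construct a nested $(s,S)$ policy whose average cost is at most $1/(\sqrt2\ln2)<1.021$ times the optimum over all policies. Finally, the equivalence can fail when the two-step setup cost of \citet{XYZ} is charged on an internal link.
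\end{abstract}

\section{Introduction}

Goods flow from an outside supplier through stages $N,N-1,\dots,1$. Stage 1 faces the cumulative demand
\[
D(t)=\mu t-\sigma B(t),\qquad \mu>0,\quad\sigma>0,
\]
where $B$ is a standard Brownian motion, and unmet demand is backlogged. Each transfer into a stage $j<N$ costs $K_j$. An order of size $\xi$ from the supplier costs $c_N(\xi)$, which need not be continuous or monotone. Holding costs are linear at stages $2,\dots,N$, and stage 1 pays a convex holding and backorder cost $g$. Transfers take no time, although a lead time into stage 1 can be absorbed in $g$. The manager minimizes either the discounted cost or the long-run average cost.

For one stage, an $(s,S)$ policy is average optimal under very general ordering costs; see \citet{HYZ} and \citet{WY}. \citet{XYZ} studied the discounted problem with a two-step setup cost. They chose $(s,S)$ by solving deterministic nonlinear programs, and proved that this policy is optimal when the initial level is high enough. They also showed that it can be beaten from low initial levels.

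For several stages, \citet{CS60} solved the problem when only the outside order has a setup cost. With internal setup costs their decomposition fails \citep{CS62}, and later work has concentrated on bounds and heuristics. \citet{CZ} gave lower bounds, and \citet{HY} gave performance bounds that depend on the cost parameters. Both allow lead times at all stages. \citet{Hu} recently obtained a factor $5/2$ for one-warehouse multi-retailer systems. Much sharper guarantees are known for deterministic demand: power-of-two policies are within about $2\%$ of optimal \citep{Roundy}, also in serial systems with backlogging \citep{AS}. The closest stochastic result that we know is due to \citet{Chen}. It gives a $6\%$ guarantee for two stages, with Poisson demand and no lead time at stage 2.

If demand arrives one unit at a time, the inventory passes through its levels in a fixed order, and a system without upstream lead times is essentially deterministic. Under Brownian demand the inventory also rises, and the manager may react to such a rise. Moreover, the low levels examined by \citet{XYZ} no longer occur only at time zero. To save upstream holding cost, the manager delays upstream orders, and so repeatedly lets stage 1 fall below its own reorder level. \emph{Does a deterministic problem still determine the optimal policy?}

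We show that it does when the internal setup costs are constant, whatever subadditive cost the supplier charges (Theorem \ref{thm1}). One solves a deterministic system in which $g$ is averaged against an exponential distribution. One then takes each of its actions when cumulative demand first reaches the prescribed amount. For the discounted cost, the initial level must exceed an explicit threshold. When all setup costs are constant, this solves the two-stage average cost problem. With linear holding and backorder costs it also leads, for every $N$, to the same $2\%$ guarantee as under deterministic demand (Theorem \ref{thm2}). A restriction on the internal costs is needed. With a two-step setup cost on an internal link, it can be strictly better to ship after the inventory has \emph{risen} (Theorem \ref{thm3}).

The proof of the equivalence starts from a change of measure, as in \citet{BL}. It writes the cost of a policy as an average over deterministic plans in which time may run backward. Such plans can be arbitrarily cheap, so this alone gives no bound. We first improve the policy, unit by unit in the spirit of \citet{MT}, and then show that the plans of the improved policy gain nothing from running backward. The $2\%$ guarantee does not follow from \citet{AS}, because the modified cost is not piecewise linear. We use induced penalty functions, as in \citet{CS60} and \citet{CZ}. The new step is that the resulting lower bound is touched from above, at every frequency vector, by a separable function of economic order quantity type. For one stage this is essentially an inequality of \citet{Zheng}.

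Section \ref{sec:model} defines the model and its deterministic companion, and Section \ref{sec:main} states the results. Section \ref{sec:LB} establishes a lower bound theorem, which is used in the proofs of Section \ref{sec:proof}. Section \ref{sec:conc} concludes. One lemma is proved in the Appendix.

\section{Model formulation and preliminaries}\label{sec:model}

\subsection{Model formulation}

A state is a pair $(x,w)$, where $x\in\R$ is the inventory level at stage 1 and $w=(w_2,\dots,w_N)\geqslant0$ lists the stocks at the other stages. Let $j(w)$ be the smallest $j$ with $w_{j+1}>0$, and let $j(0)=N$. Thus stages $2,\dots,j(w)$ are empty.

An \emph{action} $a\in[0,\infty)^N$ moves $a_j$ units into stage $j$. It changes $x$ to $x+a_1$ and $w_j$ to $w_j+a_j-a_{j-1}$. It is \emph{feasible} if the new stocks are nonnegative and its cost
\[
c(a)=\sum_{j<N}K_j1_{\{a_j>0\}}+c_N(a_N)
\]
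is finite. A \emph{policy} $\phi$ consists of stopping times $\tau_1\leqslant\tau_2\leqslant\cdots$ tending to infinity, and feasible actions $a^n$ that are $\mathcal F_{\tau_n}$-measurable. Write $(Z(t),W(t))$ for the controlled state. Holding costs accrue at rate $g(x)+H\cdot w$, where $H\cdot w=\sum_{j\geqslant2}H_jw_j$. For $\beta>0$, define
\begin{align*}
\DC(x,w,\phi)&=\E\Big[\int_0^\infty e^{-\beta t}\big(g(Z)+H\cdot W\big)\dd t+\sum_ne^{-\beta\tau_n}c(a^n)\Big],\\
\AC(x,w,\phi)&=\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^T\big(g(Z)+H\cdot W\big)\dd t+\sum_{\tau_n\leqslant T}c(a^n)\Big].
\end{align*}

\begin{assumption}\label{ass:g}
$H_2>\cdots>H_N>H_{N+1}=0$. The function $g\geqslant0$ is convex, with $g'(-\infty)<0$ and $g'(+\infty)>H_2$. There are constants $M_0,n_0$ such that $1+g(x+r)\leqslant M_0(1+|r|)^{n_0}(1+g(x))$ for all $x,r\in\R$.
\end{assumption}

\begin{assumption}\label{ass:c}
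$K_j\geqslant0$ for $j<N$. The function $c_N:[0,\infty)\to[0,\infty]$ is Borel and subadditive, $c_N(0)=0$, and $c_N(q_0)<\infty$ for some $q_0>0$.
\end{assumption}

We put $h_j=H_j-H_{j+1}>0$ for $2\leqslant j\leqslant N$.

\begin{remark}
Assumption \ref{ass:g} holds for quadratic costs. It also holds for
\begin{equation}\label{eq:linear}
g(x)=\E\big[H_1(x-\Xi)^++p(x-\Xi)^-\big],\qquad H_1>H_2,\quad p>0,
\end{equation}
with any integrable $\Xi$. This is the usual cost when $x$ is the inventory position and $\Xi$ is the demand during a lead time into stage 1. Assumption \ref{ass:c} covers truckload charges, fixed lot sizes and the two-step cost of \citet{XYZ}.
\end{remark}

\subsection{Preliminaries}

For $\beta\geqslant0$, let
\[
\mu_\beta=\tfrac12\big(\mu+\sqrt{\mu^2+2\beta\sigma^2}\big),\qquad
\lambda=\beta/\mu_\beta,\qquad
G_\beta(x)=\E\,g(x+\zeta_\beta),
\]
where $\zeta_\beta$ is exponential with mean $\sigma^2/(2\mu_\beta)$. The function $G_0$ appears in the single-stage formula of \citet{HYZ}. We write $G$ when $\beta$ is fixed. The derivative $G'$ is continuous, and it is strictly increasing wherever it is below $g'(+\infty)$. Hence there are unique points $z_N<\cdots<z_1$ with
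\[
G'(z_j)=H_{j+1}.
\]

\begin{definition}
The \emph{companion system} is the same serial system with deterministic demand at rate $\mu_\beta$, and with $G_\beta$ in place of $g$. A \emph{schedule} takes deterministic actions $a^n$ when cumulative demand first reaches deterministic amounts $0\leqslant u_1\leqslant u_2\leqslant\cdots$, which are finite in number or tend to infinity.
\end{definition}

A schedule can be run in either system. For $\beta>0$, let $U_\beta(x,w)$ be the infimum of the discounted costs of schedules in the companion. For $\beta=0$, a \emph{cycle} is a finite schedule that takes the companion from a state $(x,0)$ back to $(x,0)$ in positive time. Its \emph{rate} is its cost divided by its duration. Let $\gamma^*<\infty$ be the infimum of these rates.

Let $\mathbf e$ be an independent exponential time with rate $\beta>0$, and let $M=\max_{t\leqslant\mathbf e}D(t)$. We use the Wiener--Hopf factorization of Brownian motion \citep[Chapter 6]{Kyp}:
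\begin{equation}\label{eq:WH}
\text{$M$ is exponential with rate $\lambda$, and $M-D(\mathbf e)$ is independent of $M$ with the law of $\zeta_\beta$.}
\end{equation}

\begin{lemma}\label{lem:same}
$(a)$ For $\beta>0$, every schedule has the same discounted cost in the two systems.\\
$(b)$ From any initial state, repeating a cycle after a start-up phase gives a policy for the Brownian system whose average cost is the rate of the cycle.
\end{lemma}

\begin{proof}
($a$) The $n$th action occurs before $\mathbf e$ with probability $e^{-\lambda u_n}$ in both systems. The Brownian state at time $\mathbf e$ is the state of the companion after demand $M$, with $M-D(\mathbf e)$ added to the level. By \eqref{eq:WH}, the expected holding rates at $\mathbf e$ agree.

($b$) To start, order a large multiple of $q_0$, send all stock to stage 1, and wait for the initial level of the cycle. Since $G_0-\sigma^2G_0'/(2\mu)=g$, It\^o's formula shows that a descent from level $y$ to level $s$ has expected cost $\mu^{-1}\int_s^y(G_0(x)+H\cdot w)\dd x$. Its expected duration is $(y-s)/\mu$. These are the values in the companion, so the renewal-reward theorem applies.
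\end{proof}

\section{Main results}\label{sec:main}

The first theorem says that no policy improves on the best schedules.

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{ass:g} and \ref{ass:c} hold.\\
$(a)$ If $\beta>0$ and $x\geqslant z_{j(w)}$, then $\inf_\phi\DC(x,w,\phi)=U_\beta(x,w)$. In particular, a schedule that is optimal from $(x,w)$ in the companion is optimal in the Brownian system.\\
$(b)$ For every initial state, $\inf_\phi\AC(x,w,\phi)=\gamma^*$.
\end{theorem}

Next let all setup costs be constant. The \emph{echelon levels} are $x_1=x$ and $x_j=x+w_2+\cdots+w_j$.

\begin{definition}\label{def:nested}
A \emph{nested $(s,S)$ policy} is given by levels $s_N\leqslant\cdots\leqslant s_1<S_1\leqslant\cdots\leqslant S_N$ such that each ratio $(S_{j+1}-s_j)/(S_j-s_j)$ is an integer. With $j=j(w)$, it waits until $x$ falls to $s_j$, and then raises $x_i$ to $S_i$ for every $i\leqslant j$. It is started with $w=0$, as in Lemma \ref{lem:same}($b$).
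\end{definition}

The policy is feasible, because the stock at stage $j+1$ is always a multiple of $S_j-s_j$. Stage 1 always orders up to $S_1$, but it waits longer when more setups will be triggered.

\begin{theorem}\label{thm2}
Suppose Assumption \ref{ass:g} holds, $c_N(\xi)=K_N1_{\{\xi>0\}}$, and $K_j>0$ for all $j$.\\
$(a)$ If $N=2$, some nested $(s,S)$ policy minimizes the average cost over all policies.\\
$(b)$ For any $N$, if $g$ has the form \eqref{eq:linear}, some nested $(s,S)$ policy $\phi^\circ$ satisfies
\[
\AC(x,w,\phi^\circ)\leqslant\frac1{\sqrt2\ln2}\,\inf_\phi\AC(x,w,\phi)\quad\text{for all }(x,w).
\]
\end{theorem}

The policy in ($b$) is found by minimizing a convex function of $N$ frequencies, rounding them, and solving one scalar equation; see Section \ref{sec:proof2}.

The last theorem shows that the freedom allowed in the supplier's cost does not extend to the internal links.

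\begin{theorem}\label{thm3}
Let $N=2$, $\mu=1$ and $\sigma>0$. Replace the constant cost of a transfer of size $\xi$ into stage 1 by
\[
K(\xi)=21\cdot1_{\{0<\xi\leqslant Q\}}+42\cdot1_{\{\xi>Q\}}.
\]
There are $Q>0$, $H_2>0$, a quadratic $g$ and a constant setup cost $K_2>0$ such that $\inf_\phi\AC(x,w,\phi)<\gamma^*$, while every schedule has average cost at least $\gamma^*$.
\end{theorem}

\section{Lower bound theorem}\label{sec:LB}

Fix $\beta>0$. By \eqref{eq:WH}, the cost of never acting is $v(x)+H\cdot w/\beta$, where
\[
v(x)=\beta^{-1}\E\,G(x-M),\qquad v'+\lambda v=G/\mu_\beta .
\]
An action $a$ changes $H\cdot w$ by $\ell(a)=\sum_{j\geqslant2}h_ja_j-H_2a_1$. Define
\[
\delta(x,a)=v(x+a_1)-v(x)+\ell(a)/\beta,\qquad
\Psi(x,a)=e^{\lambda x}\big(c(a)+\delta(x,a)\big).
\]
Then
\begin{align}
\delta(x,a+a')&=\delta(x,a)+\delta(x+a_1,a'),\label{eq:add}\\
\frac{\partial}{\partial x}\big(e^{\lambda x}\delta(x,a)\big)&=\frac{e^{\lambda x}}{\mu_\beta}\big(G(x+a_1)-G(x)+\ell(a)\big).\label{eq:der}
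\end{align}

A \emph{plan} from $w$ is a finite sequence $(x^n,a^n)$ of arbitrary real levels and successively feasible actions. Its \emph{score} is
\[
\Sigma=\sum_ne^{-\lambda(a_1^1+\cdots+a_1^{n-1})}\,\Psi(x^n,a^n).
\]
The plan is \emph{forward} if $x^{n+1}\leqslant x^n+a_1^n$ for all $n$. Forward plans with $x^1\leqslant x$ correspond exactly to finite schedules from $(x,w)$. Let $A(w)$ be the infimum of the scores of all forward plans from $w$. The empty plan shows that $A(w)\leqslant0$.

\begin{proposition}[Lower Bound Theorem]\label{prop:LB}
Suppose Assumptions \ref{ass:g} and \ref{ass:c} hold. For every state and every policy,
\[
\DC(x,w,\phi)\geqslant f(x,w):=v(x)+H\cdot w/\beta+A(w)e^{-\lambda x}.
\]
If $x\geqslant z_{j(w)}$, then $f(x,w)=U_\beta(x,w)$.
\end{proposition}

For $N=1$, the function $f$ has the form of the cost functions in \citet{XYZ}. The proof uses four lemmas. Call a policy \emph{short} if it has finite cost and, for some integer $k$, it takes exactly $k$ actions, all by time $k$. Actions may be zero.

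\begin{lemma}\label{lem:score}
The cost of any policy of finite cost is a limit of costs of short policies. For a short policy, let $\Sigma$ be the score of its random plan, in which $x^n$ is the level just before action $n$. There is an equivalent probability measure $\tilde{\mathbb P}$ such that
\begin{equation}\label{eq:score}
\DC(x,w,\phi)=v(x)+H\cdot w/\beta+e^{-\lambda x}\,\tilde\E\,\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Keep only the actions with $n\leqslant k$ and $\tau_n\leqslant k$, and let $(Z^k,W^k)$ be the resulting state. Then $x-D\leqslant Z^k\leqslant Z$, so $g(Z^k)\leqslant g(x-D)+g(Z)$. Also $\sum_jW_j^k\leqslant Z+\sum_jW_j-(x-D)$. These bounds have finite discounted expectation, and dominated convergence proves the first claim.

Now add the actions of a short policy one at a time. All the intermediate costs are finite, by the same bounds. By the strong Markov property, action $n$ changes the cost by
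\[
\E\big[e^{-\beta\tau_n}\big(c(a^n)+\delta(x^n,a^n)\big)\big].
\]
The process $e^{\lambda D(t)-\beta t}$ is a martingale. Take its value at time $k$ as the density of $\tilde{\mathbb P}$. By optional sampling, we may replace $\E$ by $\tilde\E$ and $e^{-\beta\tau_n}$ by $e^{-\lambda D(\tau_n)}$. Since $D(\tau_n)=x+a_1^1+\cdots+a_1^{n-1}-x^n$, this gives \eqref{eq:score}.
\end{proof}

\begin{lemma}\label{lem:early}
In the definition of $A(w)$, it suffices to use plans that are empty or satisfy $a_1^1>0$ and $x^1\leqslant z_{j(w)}$. Moreover, $A(w)$ is finite.
\end{lemma}

\begin{proof}
Let $j=j(w)$. An action $a$ feasible at $w$ has $a_i\geqslant a_1$ for $i\leqslant j$, so $\ell(a)\geqslant-H_{j+1}a_1$. By \eqref{eq:der}, $\Psi(\cdot,a)$ is nondecreasing on $[z_j,\infty)$. If $a_1=0$, it is nonnegative and nondecreasing on $\R$.

If a forward plan is not of the stated form, we can therefore lower $x^1$ without raising the score. Do so until the plan has the stated form or $x^1+a_1^1=x^2$. In the second case merge the first two actions. By \eqref{eq:add} and subadditivity this does not raise the score, and we repeat with a shorter plan. A lone action with $a_1=0$ is deleted.

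The resulting plans are schedules from $(z_j,w)$. Their costs are nonnegative, so \eqref{eq:score} shows that $A(w)>-\infty$.
\end{proof}

Let an action $a$ lead from $(x,w)$ to $(y,w')$, and put $j'=j(w')$. Call it \emph{proper} if
\[
y\geqslant z_{j'}\qquad\text{or}\qquad a_i=0\ \text{ for all }i>j'.
\]
The next lemma is the intervention inequality for $f$, restricted to proper actions.

\begin{lemma}\label{lem:proper}
Every proper action satisfies $A(w)\leqslant\Psi(x,a)+e^{-\lambda a_1}A(w')$.
\end{lemma}

\begin{proof}
Take a plan from $w'$ as in Lemma \ref{lem:early}, with score $\Sigma\leqslant A(w')+\varepsilon$. Suppose it is empty or its first level $s$ is at most $y$. Putting $(x,a)$ in front of it then gives a forward plan, which proves the inequality up to $\varepsilon$.

Otherwise $y<s\leqslant z_{j'}$, so $a_i=0$ for $i>j'$. Since stages $2,\dots,j'$ are empty after the action, $a_1\geqslant\cdots\geqslant a_N$. Put $q=a_N$ and $b=a-q\mathbf1$, where $\mathbf1=(1,\dots,1)$. The action $b$ also leads from $w$ to $w'$, and $b_N=0$. We claim that
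\begin{equation}\label{eq:strip}
\Psi(x,a)+e^{-\lambda a_1}A(w')\geqslant e^{\lambda x}\delta(x,b)+e^{-\lambda b_1}A(w').
\end{equation}
This is clear if $q=0$. If $q>0$, then $j'=N$, $w'=0$ and $c(a)=c(q\mathbf1)$. Hence
\[
\Psi(x,a)=e^{\lambda x}\delta(x,b)+e^{-\lambda b_1}\Psi(x+b_1,q\mathbf1).
\]
Repeating $(x+b_1,q\mathbf1)$ any number of times is a forward plan from $0$. Summing the geometric series gives $\Psi(x+b_1,q\mathbf1)\geqslant(1-e^{-\lambda q})A(0)$, and \eqref{eq:strip} follows.

Let $a'$ be the first action of the chosen plan. Since $a_1'>0$, we have $a'_i>0$ for all $i\leqslant j'$, so $c(b+a')=c(a')$. Replacing $(s,a')$ by $(s-b_1,b+a')$ gives a forward plan from $w$. Therefore
\[
A(w)\leqslant e^{\lambda(s-b_1)}\delta(s-b_1,b)+e^{-\lambda b_1}\Sigma.
\]
Finally, $\ell(b)\leqslant-H_{j'+1}b_1$. By \eqref{eq:der}, $e^{\lambda r}\delta(r,b)$ is nonincreasing for $r\leqslant z_{j'}-b_1$. As $x<s-b_1\leqslant z_{j'}-b_1$, the last display is at most the right side of \eqref{eq:strip} plus $\varepsilon$.
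\end{proof}

\begin{lemma}\label{lem:topup}
For every short policy there is a short policy, of no greater cost, whose actions are all proper.
\end{lemma}

\begin{proof}
We first show that, for $x\leqslant z_j$ and any stopping time $\theta$,
\begin{equation}\label{eq:stop}
\E\int_0^\theta e^{-\beta t}\big(g'(x-D(t))-H_{j+1}\big)\dd t\leqslant0.
\end{equation}
The argument is that of \citet{DLT}. Put $\chi=G'-H_{j+1}$. By \eqref{eq:WH}, the expected integral over $[0,\infty)$ is $\beta^{-1}\E\chi(x-M)$. By the strong Markov property, the expected integral over $[\theta,\infty)$ is
\[
\beta^{-1}\E\Big[\chi\Big(x-\max_{\theta\leqslant t\leqslant\mathbf e}D(t)\Big);\ \theta<\mathbf e\Big].
\]
The second quantity is at least the first, because $\chi$ is nondecreasing and $\chi(x-M)\leqslant0$. This proves \eqref{eq:stop}.

We now treat the actions in order. Each step changes only the current action $a$ and later ones.

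\smallskip\noindent\textsf{Step 1: postponement.} Let $j\geqslant0$ be the largest index such that $a_1,\dots,a_j$ are all positive. Move the components $a_i$, $i>j$, to the next action, or delete them if there is none. This is feasible, since $a_{j+1}=0$ when $j<N$. It does not raise the holding cost, since all $h_i$ are positive. By discounting and subadditivity, it does not raise the cost of the actions either.

\smallskip\noindent\textsf{Step 2: topping up.} Suppose the action now leads to $(y,w')$ and is not proper. Then $j'<j$ and $y<z_{j'}$. Add
\[
\varepsilon=\min\{w'_{j'+1},\,z_{j'}-y\}
\]
to each of $a_1,\dots,a_{j'}$. This is free, because these components are positive and $j'<N$.

Measure time and demand from this action, and condition on the past. Let $Y_i(t)$ be the amount that the later actions move into stage $i$ by time $t$. Then $Y_1\leqslant\cdots\leqslant Y_{j'}$. For $i\leqslant j'$, replace $Y_i$ by $(Y_i-\varepsilon)^+$. The new policy is feasible and has no additional setups. By time $t$ it has moved $(\varepsilon-Y_i(t))^+\leqslant(\varepsilon-Y_1(t))^+$ extra units into stage $i\leqslant j'$. So its holding rate exceeds the old one by at most
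\[
\int_0^\varepsilon1_{\{Y_1(t)<r\}}\big(g'(y+r-D(t))-H_{j'+1}\big)\dd r.
\]
For each $r$, apply \eqref{eq:stop} at $y+r\leqslant z_{j'}$, with $\theta=\inf\{t:Y_1(t)\geqslant r\}$. It follows that the expected cost does not increase.

After Step 2, either the action is proper or $j'$ has increased. Hence at most $N$ repetitions are needed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
By Lemmas \ref{lem:score} and \ref{lem:topup}, it suffices to consider a short policy whose actions are proper. Apply Lemma \ref{lem:proper} from the last action to the first, starting from $A\leqslant0$. This gives $\Sigma\geqslant A(w)$ almost surely, and \eqref{eq:score} yields $\DC\geqslant f$. If $x\geqslant z_{j(w)}$, the plans in Lemma \ref{lem:early} are schedules from $(x,w)$, and their costs approach $f(x,w)$. Lemma \ref{lem:same}($a$) then gives $f(x,w)=U_\beta(x,w)$.
\end{proof}

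\section{Proof of main results}\label{sec:proof}

\subsection{Certainty equivalence}

Theorem \ref{thm1}($a$) is contained in Proposition \ref{prop:LB}. For ($b$), we let $\beta$ tend to zero.

\begin{lemma}\label{lem:vanish}
For every state, $\liminf_{\beta\downarrow0}\beta U_\beta(x,w)\geqslant\gamma^*$.
\end{lemma}

\begin{proof}
Run any schedule from $(x,w)$ in the companion with $\beta=0$. Let $\mathcal C(u)$ be its cost up to demand $u$. We claim that
\begin{equation}\label{eq:cum}
\mathcal C(u)\geqslant\gamma^*u/\mu-B_0\quad\text{for all }u,
\end{equation}
with $B_0$ independent of the schedule. Let $\mathcal K$ be the bounded set consisting of $(x,w)$ and the states with holding rate at most $\gamma^*$. One action, which orders a multiple of $q_0$, leads to $(x,w)$ from some state $(x',0)$. From any state in $\mathcal K$, the start-up phase of Lemma \ref{lem:same} returns to $(x',0)$ at uniformly bounded cost. So if the state at $u$ lies in $\mathcal K$, we obtain a cycle, and \eqref{eq:cum} holds at $u$. Outside $\mathcal K$ the function $\mathcal C(u)-\gamma^*u/\mu$ increases, which proves \eqref{eq:cum} in general.

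The growth condition in Assumption \ref{ass:g} gives $|G_\beta-G_0|\leqslant o(1)(1+g)$ as $\beta\downarrow0$, uniformly on $\R$. Since $\inf G_0>0$, it also shows that $(1+g)/G_0$ is bounded. Hence $G_\beta/G_0\to1$ uniformly. The discounted cost of the schedule is therefore at least
\[
(1-o(1))\int_0^\infty\lambda e^{-\lambda u}\mathcal C(u)\dd u\geqslant(1-o(1))\Big(\frac{\gamma^*}{\lambda\mu}-B_0\Big).
\]
Multiply by $\beta$ and use $\beta/\lambda\to\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}$(b)$]
Lemma \ref{lem:same}($b$) gives $\inf\AC\leqslant\gamma^*$. For the converse, choose $\bar x\geqslant x$ with $g'(\bar x)>H_2$. Then $\bar x\geqslant z_1$ for every $\beta$. Integrating $\partial_xf+\lambda f=(G_\beta+H\cdot w)/\mu_\beta$ over $[x,\bar x]$ gives
\[
U_\beta(\bar x,w)=f(\bar x,w)=e^{-\lambda(\bar x-x)}f(x,w)+O(1)\leqslant\DC(x,w,\phi)+O(1)
\]
for every $\phi$. Now use Lemma \ref{lem:vanish} and the Abelian inequality $\limsup_{\beta\downarrow0}\beta\DC\leqslant\AC$.
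\end{proof}

\subsection{Nested $(s,S)$ policies}\label{sec:proof2}

By Theorem \ref{thm1}($b$) and Lemma \ref{lem:same}($b$), we may work in the companion with $G=G_0$.

\paragraph{A lower bound.}
For $C\in\R^N$, consider the lines $L_j(x)=C_j+H_{j+1}x$. Call $C$ a \emph{certificate} if each equation $G=L_j$ has a solution and the smallest solutions $r_j$ satisfy $r_N\leqslant\cdots\leqslant r_1$. Note that $r_j\leqslant z_j$. Define $F_1=G$ and
\[
F_{j+1}(x)=\begin{cases}G(x),&x\leqslant r_j,\\L_j(x),&x>r_j,\end{cases}
\qquad b_j=(L_j-F_j)^+,\qquad I_j=\int_\R b_j(x)\dd x.
\]
For $j\geqslant2$, the function $F_j$ is convex with slopes at most $H_j$, so $b_j$ has slopes at least $-h_j$. Also $F_j+b_j\geqslant F_{j+1}\geqslant L_j$, and therefore
\begin{equation}\label{eq:stack}
G+b_1+\cdots+b_j\geqslant L_j.
\end{equation}
In terms of the echelon levels, $H\cdot w=\sum_{j\geqslant2}h_j(x_j-x_1)$. The slope bound and \eqref{eq:stack} with $j=N$ give
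\begin{equation}\label{eq:point}
G(x_1)+H\cdot w\geqslant G(x_1)+\sum_{j=1}^N\big(b_j(x_1)-b_j(x_j)\big)\geqslant C_N-\sum_{j=1}^Nb_j(x_j).
\end{equation}
On the cone $\mathcal V=\{\nu:\nu_1\geqslant\cdots\geqslant\nu_N>0\}$, define
\[
\Phi(\nu)=\sup_C\Big(C_N-\sum_j\nu_jI_j\Big),\qquad J(\nu)=\mu\sum_jK_j\nu_j+\Phi(\nu),
\]
where the supremum is over certificates. Both functions are convex and lower semicontinuous. If $L_1,\dots,L_{N-1}$ are tangent to $G$, then $I_1=\cdots=I_{N-1}=0$, and any $C_N\geqslant\min G$ is allowed. Hence $\Phi\geqslant0$, and $\Phi\to\infty$ uniformly as $\nu_N\to0$. So $J$ has compact sublevel sets in $\mathcal V$.

\begin{lemma}\label{lem:J}
$\gamma^*\geqslant\min_{\mathcal V}J$. If $N=2$, the same holds with the minimum restricted to vectors for which $\nu_1/\nu_2$ is an integer.
\end{lemma}

\begin{proof}
Take a cycle and postpone transfers as in Step 1 of Lemma \ref{lem:topup}. Nothing is deleted, since the cycle ends with $w=0$. Merge simultaneous actions. Each nonzero action now uses a set of stages of the form $\{1,\dots,j\}$.

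Cut the cycle, viewed periodically, at the outside orders. Consider a piece with demand $T$ and with $n_j$ setups at stage $j$, counting those at its start. Then $n_1\geqslant\cdots\geqslant n_N=1$. Between setups at stage $j$, the level $x_j$ falls by one per unit of demand. So the integral of $b_j(x_j)$ with respect to demand is at most $n_jI_j$. By \eqref{eq:point}, the piece costs at least $(T/\mu)J(n_1/T,\dots,n_N/T)$. Summing over the pieces proves both claims.
\end{proof}

\paragraph{From frequencies to levels.}
Fix $\nu\in\mathcal V$. Given $S>z_N$, let $m$ be the smallest index with $z_m<S$. For $j<m$, take $L_j$ tangent to $G$. Put $S_m=S$ and $C_m=G(S)-H_{m+1}S$. For $j=m,\dots,N-1$, put
\begin{equation}\label{eq:shoot}
S_{j+1}=r_j+\frac{\nu_j}{\nu_{j+1}}(S_j-r_j),\qquad C_{j+1}=C_j+h_{j+1}S_{j+1}.
\end{equation}
The lines $L_j$ and $L_{j+1}$ cross at $S_{j+1}\geqslant S_j>r_j$. Thus $L_{j+1}(r_j)>G(r_j)$, so $r_{j+1}$ exists and is smaller than $r_j$. Hence $C$ is a certificate.

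The difference $S_N-r_N$ is continuous in $S$. Indeed, as $S\downarrow z_m$ with $m<N$, both $r_m$ and $S_{m+1}$ tend to $z_m$, and the construction tends to the one that starts at index $m+1$. The difference tends to $0$ as $S\downarrow z_N$, and to $\infty$ as $S\to\infty$. We choose $S$ so that
\begin{equation}\label{eq:norm}
\nu_N(S_N-r_N)=1.
\end{equation}
For this certificate, $b_j=0$ when $j<m$, and $b_j$ has support $[r_j,S_j]$ when $j\geqslant m$. For $j>m$, we have $b_j(x)=h_j(S_j-x)$ on $[r_{j-1},S_j]$. Moreover, $G+\sum_jb_j=C_N$ on $[r_N,S]$.

\begin{lemma}\label{lem:attain}
If every ratio $\nu_j/\nu_{j+1}$ is an integer, some nested $(s,S)$ policy has average cost at most $J(\nu)$.
\end{lemma}

\begin{proof}
Use the levels $(r_j,S_j)$ at stages $j\geqslant m$, and $(r_m,S_m)$ at stages $j<m$. By \eqref{eq:shoot}, this is a nested $(s,S)$ policy. By \eqref{eq:norm}, it repeats a cycle with demand $1/\nu_N$. Per unit of demand, it has $\nu_j$ setups at stage $j\geqslant m$, and $\nu_m\leqslant\nu_j$ setups at stage $j<m$.

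We always have $x_1\in[r_N,S]$. If $x_j>x_1$, then $m\leqslant j(w)<j$, so $r_{j-1}\leqslant x_1<x_j\leqslant S_j$. Thus \eqref{eq:point} holds with equality at all times. For $j\geqslant m$, the level $x_j$ crosses all of $[r_j,S_j]$ between successive setups at stage $j$. So the average holding cost is $C_N-\sum_j\nu_jI_j\leqslant\Phi(\nu)$.
\end{proof}

The next lemma controls the effect of rounding. It is the only place where \eqref{eq:linear} is used, and it is proved in the Appendix.

\begin{lemma}\label{lem:major}
Suppose $g$ has the form \eqref{eq:linear}. For each $\nu\in\mathcal V$ there are real numbers $\alpha_j,\alpha'_j$ such that
\[
\Phi(\hat\nu)\leqslant\sum_j\Big(\alpha_j\frac{\nu_j}{\hat\nu_j}+\alpha'_j\frac{\hat\nu_j}{\nu_j}\Big)\quad\text{for all }\hat\nu\in\mathcal V,
\]
with equality at $\hat\nu=\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm2}]
Part ($a$) follows from Theorem \ref{thm1}($b$) and Lemmas \ref{lem:J} and \ref{lem:attain}.

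For ($b$), let $\nu$ minimize $J$ on $\mathcal V$. We use the rounding of \citet{Roundy}, in the randomized form of \citet{TB}. Let $\eta$ be uniform on $[0,1)$, and let $\hat\nu_j$ be the number of the form $2^{k+\eta}$, $k\in\mathbb Z$, that lies in $[\nu_j/\sqrt2,\sqrt2\nu_j)$. Then $\hat\nu\in\mathcal V$, and its successive ratios are integers. Each $\log_2(\hat\nu_j/\nu_j)$ is uniform on $[-\frac12,\frac12)$, so
\[
\E[\hat\nu_j/\nu_j]=\E[\nu_j/\hat\nu_j]=\frac1{\sqrt2\ln2}.
\]
By Lemmas \ref{lem:major} and \ref{lem:J},
\[
\E J(\hat\nu)\leqslant\frac{J(\nu)}{\sqrt2\ln2}\leqslant\frac{\gamma^*}{\sqrt2\ln2}.
\]
Choose $\eta$ for which $J(\hat\nu)$ is at most its mean, and apply Lemma \ref{lem:attain}.
\end{proof}

\subsection{A two-step setup cost on an internal link}

\begin{proof}[Proof of Theorem \ref{thm3}]
The proofs of Lemmas \ref{lem:same} and \ref{lem:vanish} apply to any bounded internal cost. With the Abelian inequality, they show that every schedule has average cost at least $\gamma^*$. It remains to choose data for which a policy does better.

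Let $H=H_2$ be large; below, $o(1)$ refers to $H\to\infty$. Take $g(x)=(x+H/2-\sigma^2/2)^2$, so that $G_0(x)=x^2+Hx+g_0$ for a constant $g_0$. The convex function
\[
\varphi(u)=(u^-)^2+Hu-4H
\]
has two zeros, $s_0<-H$ and $4$. Put $Q=-3-s_0$. The constant $K_2$ is chosen below.

\smallskip\noindent\textsf{Step 1: the best cycle.} Since the outside setup cost is constant, we may assume that stage 2 orders only when it is empty and is about to ship. Consider one such order, placed at level $s$, which raises $x+w$ to $S$. Suppose it is passed on in shipments of sizes $\xi_i$ at levels $t_i$. Then $t_1=s$, $t_{i+1}\leqslant t_i+\xi_i$ and $\sum_i\xi_i=S-s$. Assign to the order the value
\begin{equation}\label{eq:E}
E=K_2+\int_s^S(Hu-4H)\dd u+\sum_i\Big(K(\xi_i)+\int_{t_i}^{t_i+\xi_i}u^2\dd u\Big).
\end{equation}
The holding rate is $g_0+x^2+H(x+w)$, and both $x$ and $x+w$ return to their initial values over a cycle. So the cost of a cycle of duration $T$ is $(g_0+4H)T$ plus the sum of $E$ over its orders. Write
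\[
E=K_2+\int_s^S\varphi+\sum_iK(\xi_i)+e,\qquad
e=\sum_i\int_{t_i}^{t_i+\xi_i}u^2\dd u-\int_s^S(u^-)^2\dd u.
\]
The intervals $[t_i,t_i+\xi_i]$ are left translates of consecutive parts of $[s,S]$, so $e\geqslant0$.

Take $s=s_0$ and $S=4$, with a first shipment of size $Q$ and a second of size $7$ at level $-7/2$. This order has $\sum_iK(\xi_i)=42$ and $e=343/12-9<20$. To minimize $E$, we may therefore assume that
\begin{equation}\label{eq:62}
\Big(\int_s^S\varphi-\int_{s_0}^4\varphi\Big)+\sum_iK(\xi_i)+e\leqslant62.
\end{equation}
The first term is the integral of $|\varphi|$ over the symmetric difference of $[s,S]$ and $[s_0,4]$. Outside neighborhoods of fixed radius of its zeros, $|\varphi|\to\infty$ uniformly. Hence $s=s_0+o(1)$ and $S=4+o(1)$. In particular $S-s>Q$. So there is either one shipment larger than $Q$, or two shipments of size at most $Q$. In both cases \eqref{eq:62} gives $e\leqslant20$.

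One shipment has $e=S^3/3=64/3+o(1)$, which is too large. So there are two. Let $y=s+\xi_1\leqslant-3+o(1)$ and $b=\xi_2=S-y$. If $y\leqslant-b/2$, the best permitted level is $t_2=y$, and again $e\geqslant S^3/3$. Thus $y>-b/2$, and the best level is $t_2=-b/2$. By compactness, $E$ attains its minimum. For large $H$, a minimizer satisfies
\begin{equation}\label{eq:win}
-b/2<y<-b/4,\qquad b^3/16\geqslant343/16-o(1)>21.
\end{equation}
Choose $K_2$ so that the minimum is zero. It is positive for large $H$, since $\int_{s_0}^4\varphi\to-\infty$. The minimizing order forms a cycle by itself, so $\gamma^*=g_0+4H$.

\smallskip\noindent\textsf{Step 2: a better policy.} Repeat this cycle in the Brownian system, with one change. After the first shipment the level is $y$. Wait until it leaves $(-b/2,-b/4)$. At $-b/2$, ship $b$ as before. At $-b/4$, ship $b/2$, and ship the other half when the level has fallen back to $-b/4$. By \eqref{eq:win}, the second case has probability $\pi>0$.

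The expected duration of a cycle is still $S-s$. Apply It\^o's formula to
\[
\int_0^{Z}(u^2+g_0)\dd u+\tfrac12H(Z+W)^2,
\]
whose drift between actions is $-g(Z)-HW$. It shows that the expected cost of a cycle is $\gamma^*(S-s)$ plus the expectation of \eqref{eq:E}. That expectation is
\[
\pi\Big(42+\frac{b^3}{48}-21-\frac{b^3}{12}\Big)=\pi\Big(21-\frac{b^3}{16}\Big)<0.
\]
By the renewal-reward theorem, the average cost is less than $\gamma^*$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

With constant internal setup costs, the variability of Brownian demand affects the optimal average cost only through the function $G_0$. A quantity-dependent cost on the outside link preserves this property, while one on an internal link can destroy it. In Theorem \ref{thm3}, a shipment limited by the threshold $Q$ leaves stage 1 at a low level in every cycle. This is the situation in which the free top-up of Lemma \ref{lem:topup} is unavailable.

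We have not determined exactly which internal costs preserve the equivalence; concave costs are the natural next case. Our proofs also do not cover assembly networks, or positive lead times into stages $2,\dots,N$.

\section{Appendix: Proof of Lemma \ref{lem:major}}

By \eqref{eq:linear} and Jensen's inequality, we may translate the $x$-axis so that
\begin{equation}\label{eq:V}
G(x)\geqslant\max\{H_1x,-px\},\qquad-p\leqslant G'\leqslant H_1.
\end{equation}
The translation does not change $\Phi$. Since $G(0)>0$, every certificate now has positive entries.

Let $C$, $m$, $r_j$, $S_j$ and $I_j$ be as constructed from $\nu$ in \eqref{eq:shoot} and \eqref{eq:norm}. Let $\hat C$ be any certificate, and mark its associated quantities with a hat.

\smallskip\noindent\textsf{Step 1: the areas.} Let $\rho_j(c)$ be the smallest solution of $G(x)-H_{j+1}x=c$, and let $\bar\rho(c)$ be the largest solution for $j=m$. Define
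\[
R_j(c)=\int_{\rho_j(c)}^0\big(G(x)-H_{j+1}x-c\big)\dd x,\qquad
\bar R(c)=\int_{\bar\rho(c)}^0\big(G(x)-H_{m+1}x-c\big)\dd x.
\]
Then $R_j'=\rho_j$ and $\bar R'=\bar\rho$. By \eqref{eq:stack},
\begin{equation}\label{eq:a1}
\sum_{i\leqslant m}\hat I_i\geqslant\int_\R(\hat L_m-G)^+=\bar R(\hat C_m)-R_m(\hat C_m).
\end{equation}
For $i>m$, let $u$ be the point where $\hat L_i$ and $\hat L_{i-1}$ cross. Then $u\geqslant\hat r_i$, and we claim that
\begin{equation}\label{eq:a2}
\hat I_i\geqslant\int_{\hat r_i}^{u}(\hat L_i-G)+\int_u^{\hat r_{i-1}}(\hat L_{i-1}-G)
=\frac{(\hat C_i-\hat C_{i-1})^2}{2h_i}+R_{i-1}(\hat C_{i-1})-R_i(\hat C_i).
\end{equation}
If $u\geqslant\hat r_{i-1}$, the sum of the two oriented integrals equals $\hat I_i$. Otherwise the first is at most $\hat I_i$ and the second is nonpositive. The identity follows by splitting both integrals at $0$. Both \eqref{eq:a1} and \eqref{eq:a2} are equalities when $\hat C=C$.

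\smallskip\noindent\textsf{Step 2: a quadratic bound.} We have
\[
(H_1-H_{m+1})\frac{\bar\rho}{c}=1-\frac{G(\bar\rho)-H_1\bar\rho}{c},\qquad
-(p+H_{j+1})\frac{\rho_j}{c}=1-\frac{G(\rho_j)+p\rho_j}{c}.
\]
By \eqref{eq:V}, both numerators on the right are nonnegative and nonincreasing in $c$. So $\bar\rho/c$ and $-\rho_j/c$ are nondecreasing. That is, $\bar R$ and $-R_j$ are convex functions of $c^2$.

Fix $j\geqslant m$, and add \eqref{eq:a1} to \eqref{eq:a2} for $m<i\leqslant j$. Of the functions $\bar R$ and $R_i$, only $\bar R(\hat C_m)-R_j(\hat C_j)$ remains. Bounding these two terms by their tangents in $c^2$ gives
\begin{equation}\label{eq:quad}
\sum_{i\leqslant j}\hat I_i\geqslant\sum_{i=m}^j\Big(I_i+\tfrac12q_i(\hat C)-\tfrac12q_i(C)\Big),
\end{equation}
where
\[
q_m(\hat C)=\frac{S_m-r_m}{C_m}\hat C_m^2,\qquad
q_i(\hat C)=\frac{(\hat C_i-\hat C_{i-1})^2}{h_i}+\frac{r_{i-1}}{C_{i-1}}\hat C_{i-1}^2-\frac{r_i}{C_i}\hat C_i^2\quad(i>m).
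\]

\smallskip\noindent\textsf{Step 3: each form dominates a square.} Put $Q_i=S_i-r_i$ for $i\geqslant m$, and $P_i=S_i-r_{i-1}$ for $i>m$. Define
\[
\omega_i=Q_iC_i-P_iC_{i-1},\qquad t_i=(Q_i\hat C_i-P_i\hat C_{i-1})/\omega_i,
\]
where the terms with $P_m$ are omitted. We claim that
\begin{equation}\label{eq:square}
q_i(C)=\omega_i>0,\qquad q_i(\hat C)\geqslant\omega_it_i^2.
\end{equation}
This is immediate for $i=m$, so let $i>m$. The function $G-L_{i-1}$ equals $h_iQ_i$ at $r_i$ and vanishes at $r_{i-1}$. Hence \eqref{eq:V} gives
\[
(p+H_i)(r_{i-1}-r_i)\geqslant h_iQ_i,\qquad C_{i-1}\geqslant-(p+H_i)r_{i-1}.
\]
Since $C_i=C_{i-1}+h_iS_i$ and $C_{i-1}>0$, it follows that
\begin{equation}\label{eq:omega}
\omega_i-h_iP_iQ_i=C_{i-1}(r_{i-1}-r_i)+h_iQ_ir_{i-1}\geqslant0.
\end{equation}
In particular $\omega_i>0$. With $X=\hat C_{i-1}/C_{i-1}$ and $Y=\hat C_i/C_i$, direct expansion gives
\begin{align*}
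q_i(\hat C)&=Q_iC_iY^2-P_iC_{i-1}X^2+\frac{C_iC_{i-1}}{h_i}(X-Y)^2,\\
\omega_it_i^2&=Q_iC_iY^2-P_iC_{i-1}X^2+\frac{C_iC_{i-1}P_iQ_i}{\omega_i}(X-Y)^2.
\end{align*}
Together with \eqref{eq:omega}, these prove \eqref{eq:square}.

\smallskip\noindent\textsf{Step 4: conclusion.} Let $\hat\nu\in\mathcal V$ and put $\hat\nu_{N+1}=0$. Multiply \eqref{eq:quad} by $\hat\nu_j-\hat\nu_{j+1}\geqslant0$ and sum over $j\geqslant m$. Using \eqref{eq:square}, and $\hat\nu_i\geqslant\hat\nu_m$ for $i<m$, we get
\[
\sum_i\hat\nu_i\hat I_i\geqslant\sum_{i\geqslant m}\hat\nu_i\Big(I_i+\frac{\omega_i}2(t_i^2-1)\Big).
\]
By \eqref{eq:shoot} and \eqref{eq:norm}, $\nu_iP_i=\nu_{i-1}Q_{i-1}$ and $\nu_NQ_N=1$. So $\sum_{i\geqslant m}\nu_i\omega_it_i$ telescopes to $\hat C_N$, and likewise $\sum_{i\geqslant m}\nu_i\omega_i=C_N$. Maximizing over each $t_i$ gives
\[
\hat C_N-\sum_i\hat\nu_i\hat I_i\leqslant\sum_{i\geqslant m}\Big(\frac{\nu_i\omega_i}{2}\cdot\frac{\nu_i}{\hat\nu_i}+\nu_i\Big(\frac{\omega_i}2-I_i\Big)\frac{\hat\nu_i}{\nu_i}\Big).
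\]
The right side does not depend on $\hat C$, so it bounds $\Phi(\hat\nu)$. At $\hat\nu=\nu$ it equals $C_N-\sum_i\nu_iI_i\leqslant\Phi(\nu)$, so equality holds there. \qed

\end{document}
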